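# Learning Multi-Link Channel Allocation from Total Throughput: A √N Barrier When Direct Links Are Stable and Interference Fades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms for WiFi 7 Multi-Link Operation (MLO) try a channel allocation, measure the total throughput, and repeat. Lian, Tong, Zhang, and Fu state that their BAI-MCTS algorithm finds an $\epsilon$-optimal allocation in this way, with an asymptotic sample complexity at most cubic in the number $N$ of stations. We determine what this feedback can achieve in ideal CSMA networks with arbitrary large-scale gains, non-fading direct links with a 3 dB noise margin, Rayleigh-faded interference, and Gaussian reward noise. For $C/\sqrt N\le\kappa\le1/2$, securing a fraction $\kappa$ of the optimal throughput requires $\exp(\Omega(\kappa^2N))$ time slots in the worst case, and $\exp(O(\kappa^2N\ln^3N))$ slots suffice. The best fraction attainable in polynomially many slots is therefore $N^{-1/2}$, up to logarithmic factors. In particular, no algorithm achieves the guarantee stated for BAI-MCTS. With per-link throughput measurements, polynomially many slots secure a fraction $\Omega(1/\ln N)$. Our upper bounds count measurements and place no limit on computation.

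## I. Introduction

MLO lets a WiFi 7 station (STA) contend on any nonempty subset of three frequency bands. A coordinator serving $N$ STAs thus chooses among $7^N$ allocations, usually without knowing the interference between them. Lian et al. [1] treat each allocation as an arm of a Multi-Armed Bandit (MAB), with the normalized network throughput as its reward. Their BAI-MCTS algorithm fixes one STA at a time, using the best-arm identification rule of [2]. They state that it returns an $\epsilon$-optimal arm with probability $1-\delta$. As $\delta\to0$, their bound on its expected stopping time is at most $28N^3\epsilon^{-2}\ln(1/\delta)$.

For arbitrary rewards on $7^N$ arms, classical lower bounds exclude such a guarantee [3]. Those bounds say little about WiFi, however. A network has only $O(N^2)$ parameters, and its throughput is a sum of rates that decrease with interference. One could hope that this structure permits polynomial sample complexity, at least for a constant fraction of the optimum.

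This paper settles the question for networks whose direct links do not fade and whose interfering links undergo Rayleigh fading. The large-scale gains are arbitrary, and Sections III and IV give the remaining assumptions. Our contributions are as follows:

- We construct networks on which every algorithm needs $\exp(\Omega(\kappa^2N))$ slots to secure a fraction $\kappa\ge C/\sqrt N$ of the optimum. This holds for every fixed access intensity and rate table, even when the carrier-sensing graph is known.
- We give the Thin-and-Fit algorithm, which matches this exponent up to a factor $O(\ln^3N)$. It rests on an exact identity that turns the throughput of randomly thinned sets of STAs into an approximate quadratic form in the unknown gains.
- We show that per-link measurements secure a fraction $\Omega(1/\ln N)$ in polynomially many slots. The same fraction costs $\exp(\Omega(N/\ln^2N))$ slots when only the total is measured.

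Section II reviews related work. Sections III and IV describe the model and the learning problem. Section V presents the lower bound, Section VI the algorithm, and Section VII the conclusions. Proofs are in the appendices.

## II. Related Work

Bandit methods for spectrum allocation often exploit additivity. Lelarge et al. [4] study rewards that add over link–channel pairs under a conflict graph, and derive regret lower bounds that also cover aggregate feedback. Yuan et al. [5] explore multi-AP configurations with Hadamard designs. In our setting interference accumulates, so the rate of a link depends on the whole transmitting set.

A second line of work uses feedback on individual transmissions. Yang et al. [6] give matching bounds for learning a pairwise interference graph from activity patterns and acknowledgments. Ásgeirsson and Mitra [7] obtain constant-factor capacity approximations in geometric networks when each link observes its own successes. We know of no earlier result that determines the fraction of the optimum learnable from total throughput under cumulative interference.

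Our lower bound follows the planted-set method used for value oracles by Mirrokni et al. [8] and Goemans et al. [9], where square-root barriers also occur. Those works are free to design a set function, whereas ours must be the throughput of a physical network. To achieve this we use a sum of rates that does not depend on the order of the links, an idea familiar from successive decoding [10]. Rewards that are flat away from a hidden direction also cause the burn-in cost of ridge bandits [11].

Our upper bound uses optimal design to fit a misspecified linear model, as in [12], together with Barvinok's device of passing to tensor powers [13]. The identity in Appendix B is related to renewal theory for sampling without replacement [14]. It starts from the Laplace transform of a thinned exponential variable, which also underlies [15]. We have not found the identity itself in the literature.

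## III. System Model

### A. Multi-Link Operation and Carrier Sensing

We use the uplink model of [1] in simultaneous transmit and receive mode, with one channel in each of three bands. STA $i\in[N]$ is associated with Access Point (AP) $m(i)$. An AP and its STAs form a Basic Service Set (BSS). An allocation is a triple $a=(S_1,S_2,S_3)$ with $S_1\cup S_2\cup S_3=[N]$, where $S_b$ is the set of STAs using band $b$.

Each band has a fixed carrier-sensing graph. In the ideal CSMA model [16], the transmitting set $I\subseteq S_b$ is an independent set of this graph, drawn with probability proportional to $\rho^{|I|}$. Here $\rho>0$ is the access intensity, and we put $p=\rho/(1+\rho)$. If $S_b$ is itself independent, its members transmit independently with probability $p$.

### B. Signal Model

Fix a band and omit its index. The Signal-to-Interference-plus-Noise Ratio (SINR) of $i\in I$ is
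$$\frac{g_i}{\sigma^2+\sum_{j\in I\setminus i}g_{j,m(i)}E_j}.$$
Here $g_{j,m}\ge0$ is the mean power of STA $j$ at AP $m$, and $g_i=g_{i,m(i)}$. The $E_j$ are independent unit-mean exponential variables. Thus the interference is Rayleigh-faded and the desired signal is not, as in the many-antenna limit of a receiver that combines toward the desired STA.

The rate table awards an increment $\alpha_r>0$ when the SINR reaches $\gamma_r>0$. It has finitely many levels, normalized so that $\sum_r\alpha_r=1$. We assume $g_i\ge2\gamma_{\max}\sigma^2$, so an isolated link supports the top rate with a 3 dB margin. Define
$$w_{ij}=\frac{g_{j,m(i)}}{g_i/\gamma_{\max}-\sigma^2},$$
and let $\Theta_i$ be an independent variable equal to $(g_i/\gamma_r-\sigma^2)/(g_i/\gamma_{\max}-\sigma^2)$ with probability $\alpha_r$. The mean rate of $i$ is then
$$c_i(I)=\mathbb P\Big(\sum_{j\in I\setminus i}w_{ij}E_j\le\Theta_i\Big).\tag{1}$$
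We have $1\le\Theta_i\le\beta:=2\gamma_{\max}/\gamma_{\min}$. Also $\mathbb P(\Theta_i=1)=\alpha$, where $\alpha$ is the increment at the top level. We call $\sum_{j\in Z\setminus i}w_{ij}$ the *load* of $i$ in $Z$, and write $W(Z)$ for the sum of these loads over $i\in Z$.

### C. Throughput Calculation

When the set $S$ uses a band, link $i$ has throughput $T_i(S)=\mathbb E[\mathbf 1(i\in I)c_i(I)]$, and the band carries $T(S)=\sum_iT_i(S)$. The network throughput $\mathcal T(a)$ is the sum over the three bands, and $\mathcal T^*=\max_a\mathcal T(a)$.

## IV. Problem Formulation

The coordinator knows $N$, $\rho$, the rate table, and a scale $B$ with $\mathcal T^*\le B\le3N$. The gains and graphs are unknown. In each slot it chooses an allocation $a$ and observes
$$\mathcal T(a)/B+\xi,\qquad \xi\sim\mathcal N(0,1),\tag{2}$$
with independent noise across slots. It stops at a time $\tau$ and outputs $\hat a$.

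An algorithm is *$(\kappa,\delta)$-correct* on a network if, with probability at least $1-\delta$, it stops and $\mathcal T(\hat a)\ge\kappa\mathcal T^*$. When $B=\mathcal T^*$, the $\epsilon$-optimality of [1] is the case $\kappa=1-\epsilon$. Let $\mathsf S(N,\kappa,\delta)$ be the smallest worst-case value of $\mathbb E[\tau]$ among algorithms that are $(\kappa,\delta)$-correct on all networks and scales.

Throughout, $\delta\le1/4$ and $N$ is sufficiently large. The positive constants $c,C$ may change between occurrences. They and the threshold on $N$ depend only on $\rho$ and the rate table.

## V. The Hidden-Set Networks

### A. Construction

Take integers $k\ge3$, $M$, and $q$ with $Mq\le N$. Divide the STAs into $M$ BSSs of size at least $q$. Two STAs sense each other exactly when they share a BSS, and the three bands are identical.

In the *reference network* $\nu_0$, every STA has direct power $\gamma_{\max}(k+1)\sigma^2$. It reaches each AP of higher index than its own with mean power $\sigma^2$, and reaches no AP of lower index. Every nonzero weight between different BSSs is therefore $1/k$.

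Now let $H$ contain one STA from each BSS. The network $\nu_H$ makes these STAs *loud*. A loud STA has direct power $\gamma_{\max}(Mk+1)\sigma^2$ and reaches every other AP with mean power $\sigma^2$.

The loud STAs can all transmit together at nearly full rate. In $\nu_0$, by contrast, only about the first $k$ transmitters in BSS order succeed. If a transmitting set contains far fewer than $k$ loud STAs, they simply move to the front of this order. Each one that gains a rate takes it from another STA, so the total barely changes.

### B. Theoretical Analysis

**Theorem 1.** *Let $\kappa\le1$ and $\kappa^2N\ge C$. The parameters $k,M,q$ can be chosen so that all the networks $\nu_H$ have the same optimum $B$, the optimum of $\nu_0$ is at most $B$, and the following holds. Every algorithm that is $(\kappa,\delta)$-correct on all $\nu_H$ under the feedback (2) satisfies*
$$\mathbb E_{\nu_0}[\tau]\ge e^{c\kappa^2N}\ln(1/\delta)\qquad\text{and}\qquad\max_H\mathbb E_{\nu_H}[\tau]\ge e^{c\kappa^2N}.$$

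*Proof:* See Appendix A. ∎

**Remark (BAI-MCTS).** Theorem 1 of [1] bounds $\limsup_{\delta\to0}\mathbb E[\tau]/\ln(1/\delta)$ by a sum of $N$ characteristic times, each for seven children at accuracy $\epsilon/N$. Choosing the best child and uniform sampling weights in their definition bounds each by $28N^2/\epsilon^2$. The sum is at most $28N^3/\epsilon^2$. Our first inequality, with $\kappa=1-\epsilon$, shows that for fixed $\epsilon<1$ and large $N$ no algorithm has both this bound and the $\epsilon$-optimality guarantee. This is so even for rewards generated by CSMA networks. The second inequality shows that knowing the optimal value does not remove the exponential cost.

**Remark (initialization).** Ref. [1] also initializes the search with a large language model. If the prompt is the same for all our networks, as their carrier-sensing graphs are, the initializer is part of the algorithm and Theorem 1 applies. Its first inequality also holds with arbitrary advice, provided that correctness is required when the advice is wrong. To see this, fix the advice given for $\nu_0$ inside the algorithm.

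## VI. The Thin-and-Fit Algorithm

### A. Measuring Load by Thinning

We treat each band separately. To measure $T(S)$, assign $S$ to that band, all STAs to a second band, and none to the third. Then subtract the reward obtained with $\emptyset$ in place of $S$.

Put $\lambda=5\ln N$ and $x_0=p/N$. Call $Z$ *admissible* if it is independent in the carrier-sensing graph and $w_{ij}\le1/(2\lambda)$ for all distinct $i,j\in Z$. For $x\le p$, let $Z_x$ retain each member of $Z$ independently with probability $x/p$. Define
$$G_i(Z)=\frac1{x_0}-\int_{x_0}^p\frac{\mathbb E\,T_i(Z_x)}{x^3}\,dx,\qquad G(Z)=\sum_{i\in Z}G_i(Z).\tag{3}$$
The sum $G(Z)$ depends only on total throughput.

The reason for the weight $x^{-3}$ is as follows. A link with large load $y$ and threshold $\theta$ contributes about $x$ to the throughput for $x<\theta/y$, and nothing afterward. Its term $G_i$ is then about $y/\theta$, which is linear in the interferers. The next lemma shows that this linearity survives the random fluctuations almost exactly.

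**Lemma 1.** *There are numbers $v_{ij}\in[w_{ij}/(2\beta),\,3w_{ij}]$, not depending on $Z$, such that every admissible $Z$ and every $i\in Z$ satisfy*
$$-N^{-2}\le G_i(Z)-\sum_{j\in Z\setminus i}v_{ij}\le\frac{T_i(Z)}{p^2}+N^{-2}.$$

*Proof:* See Appendix B. ∎

Hence a measured set either has high throughput or gives an accurate value of the quadratic form $Q(Z)=\sum_{i\ne j\in Z}v_{ij}$.

### B. The Algorithm

The algorithm uses three constructions, all justified in Appendix C:

1. A test on pairs of STAs declares some pairs *clean*. A set is clean if all its pairs are, and clean sets are admissible.
2. For an integer $1\le L\le N/2$, put $\Gamma=eN/(2L)$. Every nonempty family $\mathcal Z$ of sets has a *norming subfamily* $\mathcal D$ of size at most $\Gamma^{4L}$. This means that every polynomial $F$ of degree at most two in the indicator vector satisfies
$$\max_{\mathcal Z}|F|\le\Gamma\max_{\mathcal D}|F|.\tag{4}$$
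3. Every nonempty admissible $Z$ has an explicit list $\mathcal R(Z)$ of $O(N^2\ln N)$ subsets with
$$\max_{S\in\mathcal R(Z)}T(S)\ge\frac{p|Z|^2}{8(|Z|+W(Z))}.\tag{5}$$

> **Algorithm 1: Thin-and-Fit, with parameter $L$**
>
> 1. Run the pair test in every band.
> 2. For every band and every $n\ge1$ for which clean $n$-sets exist:
>    - Let $\mathcal Z$ be the family of clean $n$-sets, and compute a norming subfamily $\mathcal D$.
>    - For each $Z\in\mathcal D$, obtain an estimate $\hat G(Z)$ within $1$ of $G(Z)$.
>    - Find a polynomial $\hat Q$ of degree at most two that minimizes $\max_{\mathcal D}|\hat Q-\hat G|$.
>    - Let $\hat Z$ minimize $\hat Q$ over $\mathcal Z$. Add $\mathcal D\cup\mathcal R(\hat Z)$ to the band's shortlist.
> 3. Estimate the throughput of each shortlisted set within $p/4$. Assign the best set to its band, and all STAs to another band.

### C. Theoretical Analysis

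**Theorem 2.** *For every integer $1\le L\le N/2$, Algorithm 1 is $(\kappa,\delta)$-correct on all networks of Section III with*
$$\kappa=\frac{c}{\ln N}\sqrt{\frac LN}.$$
*It uses at most $(eN/2L)^{4L}N^{O(1)}\ln(1/\delta)$ slots.*

*Proof:* See Appendix C. ∎

**Corollary 1.** *In the model of Sections III and IV, for $C/\sqrt N\le\kappa\le1/2$,*
$$c\,\kappa^2N\le\ln\frac{\mathsf S(N,\kappa,\delta)}{\ln(1/\delta)}\le C\kappa^2N\ln^3N.$$

*Proof:* The lower bound is Theorem 1. For the upper bound, apply Theorem 2 with $L=\lceil C\kappa^2N\ln^2N\rceil$. If this exceeds $N/2$, estimate all $7^N$ throughputs within $p/4$ instead, which suffices because $\mathcal T^*\ge p$. ∎

**Remark.** With $L=1$, polynomially many slots secure a fraction $c/(\sqrt N\ln N)$. By Theorem 1, no polynomial budget secures a fraction $\omega(\sqrt{\ln N/N})$. For fixed $\delta$ and $0<\eta<1/2$, the fraction $N^{-\eta}$ costs $\exp(N^{1-2\eta+o(1)})$ slots.

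**Theorem 3.** *In the networks of Section III, suppose that each slot reveals every link's throughput, divided by $B$ and with unit Gaussian noise. Then some algorithm is $(c/\ln N,\delta)$-correct and uses $N^{O(1)}\ln(1/\delta)$ slots.*

*Proof:* See Appendix D. ∎

## VII. Conclusions and Discussions

For non-fading direct links under Rayleigh interference, we determined the tradeoff between measurements and guaranteed throughput, up to logarithmic factors in the exponent. Polynomially many measurements of the total guarantee only about $N^{-1/2}$ of the optimum, while per-link measurements guarantee $\Omega(1/\ln N)$. In this model, a better worst-case guarantee has to come from richer feedback, since no search rule can supply it.

The results have several limitations. They are asymptotic, and their constants say nothing about the networks of at most 24 STAs simulated in [1]. Those simulations also use planar path loss and Rayleigh-faded direct links, a subclass to which our lower bound does not apply. Algorithm 1 uses exponential computation and a large polynomial overhead in slots. Finally, the proof of Theorem 1 also works when the interference does not fade, but Lemma 1 uses the exponential law. The exact tradeoff for fully static channels remains open.

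## Appendix A: Proof of Theorem 1

Set
$$k=\Big\lfloor\frac{\kappa^2p^2N}{1100\beta^2}\Big\rfloor,\qquad M=\Big\lceil\frac{12\beta k}{\kappa p}\Big\rceil,\qquad q=\Big\lceil\frac{6M}k\Big\rceil.$$
For $C$ large enough, $k\ge3$ and $k\ge c\kappa^2N$. Moreover, $M\le13\beta k/(\kappa p)$ and $q\le79\beta/(\kappa p)$, so $Mq\le N$.

**Rates.** Let $\phi_r$ be the mean rate of a non-loud STA that hears $r$ interferers. By (1), $\phi_r\le\mathbb P(E_1+\dots+E_r\le\beta k)$. Counting the points of a Poisson process gives the first bound below. Markov's inequality with $\mathbb Ee^{E_1/2}=2$ gives the second:
$$\sum_{r\ge0}\phi_r\le1+\beta k,\qquad 1-\phi_r\le2^re^{-k/2}.\tag{6}$$
The normalized interference at a loud STA is at most $1/k$ times an average of $M$ exponential variables. By Jensen's and Markov's inequalities, its mean rate is at least $1-2e^{-k/2}\ge1/2$.

Let $I$ be a transmitting set, and put $h=|I\cap H|$. In $\nu_0$, its members hear $0,1,\dots,|I|-1$ interferers in BSS order. In $\nu_H$, its non-loud members hear $h,h+1,\dots,|I|-1$. The sum rates $R_0(I)$ and $R_H(I)$ therefore satisfy
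$$R_0(I)=\sum_{r<|I|}\phi_r,\qquad R_H(I)-R_0(I)=\sum_{r<h}(1-\phi_r)-\sum_{i\in I\cap H}(1-c_i(I)).$$
Both sums on the right lie in $[0,2^he^{-k/2}]$, by (6) and $2h\le2^h$.

Choose $H$ uniformly. Since $I$ has at most one member in each BSS,
$$\mathbb E_H4^h\le(1+3/q)^M\le e^{k/2}.$$
Thus $\mathbb E_H(R_H(I)-R_0(I))^2\le e^{-k/2}$. The law of $I$ does not depend on $H$. Averaging over $I$ and adding the three bands gives, for every allocation $a$,
$$\mathbb E_H\big(\mathcal T_H(a)-\mathcal T_0(a)\big)^2\le9e^{-k/2}.\tag{7}$$

**Good allocations.** The networks $\nu_H$ differ only by relabeling STAs within BSSs, so they have a common optimum $B\le3N$. Assigning $H$ to two bands and everyone to the third gives $B\ge pM\ge12\beta k/\kappa$. By (6), $\mathcal T_0(a)\le3+3\beta k\le B$ for all $a$.

Call $a$ *good for $H$* if $\mathcal T_H(a)\ge\kappa B$. In that case $\mathcal T_H(a)-\mathcal T_0(a)\ge9\beta k-3\ge6$. By (7), each allocation is good for at most a quarter of the sets $H$.

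**Change of measure.** The divergence between the rewards of $a$ under $\nu_0$ and $\nu_H$ is
$$K_H(a)=\frac{(\mathcal T_H(a)-\mathcal T_0(a))^2}{2B^2}.$$
Since $B\ge12$, (7) gives $\mathbb E_HK_H(a)\le e^{-k/2}/32$.

For the first claim we may assume $\mathbb E_{\nu_0}[\tau]<\infty$. Let $n_a$ count the plays of $a$. We use the standard inequality [17, Lemma 1]: for every event $\mathcal E$ determined at the stopping time,
$$\sum_a\mathbb E_{\nu_0}[n_a]K_H(a)\ge\mathrm{kl}\big(\mathbb P_{\nu_0}(\mathcal E),\mathbb P_{\nu_H}(\mathcal E)\big),$$
where $\mathrm{kl}$ is the binary relative entropy. Take $\mathcal E$ to be the event that the output is not good for $H$. The right side is then at least $\mathbb P_{\nu_0}(\mathcal E)\ln(1/\delta)-\ln2$. Averaging over $H$ yields
$$\frac{e^{-k/2}}{32}\,\mathbb E_{\nu_0}[\tau]\ge\frac34\ln\frac1\delta-\ln2\ge\frac14\ln\frac1\delta.$$

For the second claim, truncate the algorithm after $t=\lfloor4e^{k/2}\rfloor$ slots. The divergence between its transcripts under $\nu_0$ and $\nu_H$ averages at most $1/8$. By Pinsker's inequality, their total variation distance averages at most $1/4$. Hence the probability under $\nu_H$ of stopping by time $t$ with a good output averages at most $1/4+1/4$. Correctness forces $\mathbb E_H\mathbb P_{\nu_H}(\tau>t)\ge1/4$, so $\mathbb E_H\mathbb E_{\nu_H}[\tau]\ge(t+1)/4\ge e^{k/2}$. ∎

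## Appendix B: Proof of Lemma 1

For positive weights $w=(w_1,\dots,w_m)$, let $X_x=\sum_j\chi_jw_jE_j$, where the $\chi_j$ are independent Bernoulli$(x)$ variables. Define
$$A(\theta)=\sum_je^{-\theta/w_j},\qquad D_w(\theta)=\int_0^1\frac{\mathbb P(X_x>\theta)-xA(\theta)}{x^2}\,dx.$$
Outcomes with exactly one $\chi_j=1$ contribute $x(1-x)^{m-1}A(\theta)$ to $\mathbb P(X_x>\theta)$. Outcomes with two or more have probability at most $m^2x^2/2$. The integrand is therefore at most $m^2$ in absolute value. So $D_w$ is continuous on $(0,\infty)$ and $|D_w|\le m^2$.

**An exact identity.** Suppose that every $w_j\le1/(2\lambda)$. Put $\tilde w_j=w_j/(1-\lambda w_j)$ and
$$v(w_j,\theta)=\int_0^\theta e^{-t/w_j}\,\frac{1-e^{-\lambda(\theta-t)}}{\theta-t}\,dt.$$
We claim that
$$D_w(\theta)+1=\sum_jv(w_j,\theta)+\omega(\theta)+e^{-\lambda\theta}\big(D_{\tilde w}(\theta)+1\big),\qquad0\le\omega(\theta)\le\mathbb P(X_1\le\theta).\tag{8}$$

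Let $\Pi(s)=\prod_j(1+sw_j)$. Then $\mathbb Ee^{-sX_x}=\Pi((1-x)s)/\Pi(s)$, and $A$ has Laplace transform $\Pi'(s)/\Pi(s)$. For $s>0$, the substitution $u=(1-x)s$ shows that $D_w$ has Laplace transform
$$\hat D_w(s)=\int_0^sJ_w(u,s)\,du,\qquad J_w(u,s)=\frac{\Pi(s)-\Pi(u)-(s-u)\Pi'(s)}{(s-u)^2\,\Pi(s)}.$$
Since $1+sw_j=(1-\lambda w_j)(1+(s+\lambda)\tilde w_j)$, we have $J_w(u,s)=J_{\tilde w}(u+\lambda,s+\lambda)$. Writing $\int_0^s=\int_{-\lambda}^s-\int_{-\lambda}^0$ gives
$$\hat D_w(s)=\hat D_{\tilde w}(s+\lambda)+\int_0^\lambda\left[-\frac1{(s+u)^2}+\frac{\Pi'(s)}{\Pi(s)(s+u)}+\frac{\Pi(-u)}{\Pi(s)(s+u)^2}\right]du.$$
The first term is the transform of $e^{-\lambda\theta}D_{\tilde w}(\theta)$. The three terms of the integral are the transforms of $-(1-e^{-\lambda\theta})$, of $\sum_jv(w_j,\theta)$, and of
$$\omega(\theta)=\int_0^\lambda\Pi(-u)\,\mathbb E\big[(\theta-X_1)_+\,e^{-u(\theta-X_1)}\big]\,du.$$
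All these functions are bounded and continuous, so uniqueness of Laplace transforms gives the equality in (8). The bounds on $\omega$ follow from $0<\Pi(-u)\le1$ and $\int_0^\lambda ze^{-uz}du\le1$ for $z>0$.

**The coefficients.** Let $1\le\theta\le\beta$. The function $(1-e^{-\lambda z})/z$ is decreasing and at most $\min(\lambda,1/z)$. Bounding it below by its value at $\theta$, and splitting the integral at $\theta/2$ for the upper bound, gives
$$\frac{w_j}{2\beta}\le\frac{(1-e^{-1})(1-e^{-2})}{\beta}\,w_j\le v(w_j,\theta)\le2w_j+\lambda e^{-\lambda}w_j\le3w_j.$$
Set $v_{ij}=\mathbb E\,v(w_{ij},\Theta_i)$ when $0<w_{ij}\le1/(2\lambda)$, and $v_{ij}=w_{ij}$ otherwise.

**From $D_w$ to $G_i$.** Let $w$ list the nonzero weights $w_{ij}$ with $j\in Z\setminus i$, so $m<N$. When $Z_x$ is assigned to the band, each member of $Z$ transmits independently with probability $x$. Hence $\mathbb ET_i(Z_x)=x\,\mathbb P(X_x\le\Theta_i)$. By (3), $G_i(Z)$ is the average over $\theta=\Theta_i$ of
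$$\frac1p+\int_{x_0}^p\frac{\mathbb P(X_x>\theta)}{x^2}\,dx=D_w(\theta)+1+\int_p^1\frac{\mathbb P(X_x\le\theta)}{x^2}\,dx+\varepsilon(\theta),\tag{9}$$
where
$$\varepsilon(\theta)=A(\theta)\ln\frac1{x_0}-\int_0^{x_0}\frac{\mathbb P(X_x>\theta)-xA(\theta)}{x^2}\,dx.$$

For $\theta\ge1$ we have $A(\theta)\le Ne^{-2\lambda}$. Also $\mathbb Ee^{\lambda w_jE_j}\le2$. For $x\le1/N$, outcomes with at least two $\chi_j=1$ thus contribute at most
$$e^{-\lambda}\sum_{r\ge2}\binom mr(2x)^r\le5N^2x^2e^{-\lambda}$$
to $\mathbb P(X_x>\theta)$. Outcomes with exactly one fall short of $xA(\theta)$ by at most $N^2x^2e^{-2\lambda}$. Consequently,
$$|\varepsilon(\theta)|+e^{-\lambda\theta}|D_{\tilde w}(\theta)+1|\le Ne^{-2\lambda}\ln\frac Np+5Ne^{-\lambda}+N^2e^{-\lambda}\le N^{-2}.$$

Finally, $X_x$ is stochastically increasing in $x$, so
$$0\le\omega(\theta)+\int_p^1\frac{\mathbb P(X_x\le\theta)}{x^2}\,dx\le\frac{\mathbb P(X_p\le\theta)}p.$$
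The right side averages to $T_i(Z)/p^2$. Substituting (8) into (9) and averaging over $\Theta_i$ proves the lemma. ∎

## Appendix C: Proof of Theorem 2

**Estimation.** Since $B\le3N$, any $T(S)$ can be estimated to inverse-polynomial accuracy, with failure probability $\delta'$, in $N^{O(1)}\ln(2/\delta')$ slots. The same holds for $G(Z)$. Draw $x$ with density proportional to $x^{-3}$ on $[x_0,p]$, draw $Z_x$, and measure its throughput. The normalizing constant is at most $N^2/p^2$, so the resulting unbiased estimate is sub-Gaussian with scale $O(N^3)$.

The algorithm makes at most $\Gamma^{4L}N^{O(1)}$ estimates. Dividing $\delta$ equally among them gives the stated number of slots. From now on, assume that all the estimates are accurate.

**The pair test.** Put $\zeta=\alpha p^2e^{-2\lambda}/4$ and $w_0=1/(3\lambda)$. Estimate the deficit $2p-T(\{i,j\})$ within $\zeta$, and declare the pair clean if the estimate is at most $2\zeta$.

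If $i$ and $j$ sense each other, the deficit is $2p^2/(1+p)\ge4\zeta$. Otherwise it equals
$$p^2\big(\mathbb Ee^{-\Theta_i/w_{ij}}+\mathbb Ee^{-\Theta_j/w_{ji}}\big),$$
where a zero weight contributes zero. This is at least $4\zeta$ if either weight exceeds $1/(2\lambda)$. It is at most $2p^2e^{-3\lambda}\le\zeta$ if both weights are at most $w_0$. Hence clean sets are admissible, and every independent set whose weights are at most $w_0$ is clean.

**A large set with small loads.** Some band has an independent set $I$ with $\sum_{i\in I}c_i(I)\ge\mathcal T^*/3$. Let $y_i=\sum_{j\in I\setminus i}\min(w_{ij},1)$ be the truncated load. Markov's inequality gives
$$c_i(I)\le e^\beta\prod_{j\in I\setminus i}(1+w_{ij})^{-1}\le e^\beta2^{-y_i}.$$
With $I_r=\{i\in I:y_i\le r\}$, we obtain
$$\mathcal T^*/3\le e^\beta\sum_{r\ge1}2^{1-r}|I_r|\le4e^\beta\max_{r\ge1}|I_r|/r.$$
Take a maximizing $r$, and retain each member of $I_r$ independently with probability $w_0/(2r)$. Discard those whose truncated load in the retained set exceeds $w_0$. By Markov's inequality, a retained member is discarded with probability at most $1/2$. Since $w_0<1$, truncation has no effect on the loads of the others. So there is a clean set $Z^*$ with
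$$\text{all loads at most }w_0,\qquad|Z^*|\ge\frac{w_0\mathcal T^*}{48e^\beta}\ge\frac{c\,\mathcal T^*}{\ln N}.\tag{10}$$

**Proof of (4).** We use the Kiefer–Wolfowitz theorem [18, Theorem 21.1] in the following form. If $\mathcal P$ is a $d$-dimensional space of real functions on a finite set, there is a probability measure $\pi$ on at most $d(d+1)/2$ points such that $\max f^2\le d\,\mathbb E_\pi f^2$ for all $f\in\mathcal P$.

Apply this to the polynomials of degree at most $2L$, restricted to $\mathcal Z\subseteq\{0,1\}^N$. Their dimension satisfies $d\le\sum_{r\le2L}\binom Nr\le\Gamma^{2L}$. Let $\mathcal D$ be the support of $\pi$. Taking $f=F^L$ gives $\max_{\mathcal Z}|F|^{2L}\le\Gamma^{2L}\max_{\mathcal D}|F|^{2L}$, which is (4).

**Proof of (5).** Identify the STAs with distinct elements of a field $\mathbb F$ of characteristic two with $4N\le|\mathbb F|<8N$. For each $t\in\{1/2,1/4,\dots,1/|\mathbb F|\}$, fix a set $U_t\subseteq\mathbb F$ of density $t$. Let $\mathcal R(Z)$ consist of all sets $\{j\in Z:uj+u'\in U_t\}$ with $u,u'\in\mathbb F$. For uniform $u,u'$, the members of $Z$ are included pairwise independently with probability $t$.

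By (1) and Markov's inequality, $T(S)\ge p(|S|-W(S))$ for every $S\subseteq Z$. Let $\Lambda=\max(1,W(Z)/|Z|)\le N$, and choose $t\in(1/(4\Lambda),1/(2\Lambda)]$. Then
$$\mathbb E\,T(S)\ge p\big(t|Z|-t^2W(Z)\big)\ge\frac{p|Z|}{8\Lambda},$$
which implies (5).

**The guarantee.** Consider the iteration for the band of $Z^*$ and $n=|Z^*|$. Put $K=1+\max_{Z\in\mathcal D}T(Z)$. By Lemma 1, $|\hat G-Q|\le2K/p^2$ on $\mathcal D$. Since $Q$ competes in the fit that defines $\hat Q$, we have $|\hat Q-Q|\le4K/p^2$ on $\mathcal D$. By (4), $|\hat Q-Q|\le4\Gamma K/p^2$ on $\mathcal Z$. It follows that
$$\frac{W(\hat Z)}{2\beta}\le Q(\hat Z)\le Q(Z^*)+\frac{8\Gamma K}{p^2}\le n+\frac{8\Gamma K}{p^2}.$$
By (5), some shortlisted set has throughput at least $cn^2/(n+\Gamma K)$.

The shortlist also contains $\mathcal D$ and a singleton, whose throughput is $p$. Its best throughput is therefore at least
$$c\max\Big(K,\frac{n^2}{n+\Gamma K}\Big)\ge\frac{cn}{2\sqrt\Gamma},$$
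as one sees by comparing $K$ with $n/\sqrt\Gamma$. Step 3 loses at most $p/2$, which is at most half of the best throughput. Combining this with (10) and $\Gamma=eN/(2L)$ proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Per-link feedback lets us estimate $T_i$ and $G_i$ as in Appendix C. We again assume that all estimates are accurate. In each band, run the pair test and keep an initially empty table of values $\hat v_{ij}$. Repeat the following round until a round records nothing.

1. Choose a largest clean set $Z$ such that, for every $i\in Z$, the recorded values $\hat v_{ij}$ with $j\in Z$ sum to at most $2$.
2. For each unrecorded ordered pair $(i,j)$ in $Z$, estimate $T_i(Z\setminus j)$, $G_i(Z)$, and $G_i(Z\setminus j)$ within $N^{-2}$. If the first estimate is at most $2N^{-2}$, record $\hat v_{ij}=\hat G_i(Z)-\hat G_i(Z\setminus j)$.

There are at most $N^2$ rounds, so the number of slots is $N^{O(1)}\ln(1/\delta)$.

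Whenever a value is recorded, $T_i(Z)\le T_i(Z\setminus j)\le3N^{-2}$. Lemma 1 then gives $|\hat v_{ij}-v_{ij}|\le CN^{-2}\le1/N$. In the band of the set $Z^*$ from (10), the recorded row sums over $Z^*$ never exceed $3w_0+1\le2$. The final set $Z$ in that band therefore has $|Z|\ge|Z^*|$.

Suppose that $i$ has load at least $y_0=1+(2\beta+1)/p$ in this final set. For every $j\in Z\setminus i$, its load $y$ in $Z\setminus j$ is at least $(2\beta+1)/p$. Since $2\lambda w_{il}\le1$, a Chernoff bound gives
$$T_i(Z\setminus j)\le e^{2\lambda\beta}\prod_{l\in Z\setminus\{i,j\}}\Big(1-\frac{2p\lambda w_{il}}{1+2\lambda w_{il}}\Big)\le e^{\lambda(2\beta-py)}\le N^{-2}.$$
Every pair $(i,j)$ would thus pass the test, so all of them were recorded before the last round. Hence $\sum_{j\in Z\setminus i}v_{ij}\le3$, and the load of $i$ is at most $6\beta$.

All loads in $Z$ are therefore at most $\max(y_0,6\beta)$. By (5) and (10), some set in $\mathcal R(Z)$ has throughput at least $c|Z|\ge c\,\mathcal T^*/\ln N$. Applying Step 3 of Algorithm 1 to the lists from the three bands, together with a singleton, completes the proof. ∎
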